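\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\dlo}{\underline{d}}
\newcommand{\dhi}{\overline{d}}
\newcommand{\hy}{\hat{\mathbf y}}
\newcommand{\hq}{\hat{\mathbf q}}
\newcommand{\hu}{\hat{\mathbf u}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Bearing-Only Finite-Time Tracking of a Nondegenerate\\
Fermat-Weber Point without Velocity Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

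\begin{document}
\maketitle

\begin{abstract}
This paper studies an agent that must follow the Fermat-Weber point of a group of moving beacons while sensing only their bearings. For a double-integrator agent and a time-varying beacon velocity, the algorithm of Le-Phan, Nguyen, Ahn and Trinh converges asymptotically if all beacons share one velocity, the relative velocity is measured, and no collision occurs. We remove these three hypotheses and obtain exact tracking in finite time, from every initial state, for an integrator chain of any order $r$. The beacons may move independently, provided that they stay uniformly non-collinear in a fixed annulus around the Fermat-Weber point and that the $r$-th derivative of this point is bounded. When these bounds are known, the control law is time-invariant and has a bounded input. When they are unknown, a law with finitely many switches still tracks exactly after a finite time. Exactness refers to Filippov solutions with error-free bearings; for the first law we also bound the effect of small bearing errors and of sampling. Transient collisions are allowed for in the analysis but are not prevented.
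\end{abstract}

\section{Introduction}

The Fermat-Weber Location Problem (FWLP) asks for the point whose weighted sum of distances to given beacons is smallest. If the beacons' coordinates are known, the point can be computed by Weiszfeld's iteration and its variants \cite{Plastria,Beck}. In the guidance version of the problem no coordinates are available. An agent sees the directions to the beacons, for instance through a camera, and has to travel to the minimizer and stay with it as the beacons move.

Trinh, Lee and Ahn \cite{Trinh} solved the guidance problem for a single integrator and stationary beacons by moving the agent along the weighted sum of the bearings. Le-Phan, Nguyen, Ahn and Trinh \cite{LePhan} treated single and double integrators and beacons that translate with a common velocity. Their most general result \cite[Theorem~9]{LePhan} gives asymptotic tracking for a double integrator when that velocity varies in time. It requires a measurement of the agent's velocity relative to the beacons, a known bound on the beacons' acceleration, and the absence of collisions. Their finite-time result concerns a single integrator and stationary beacons, and their law for an unknown velocity bound reaches a neighborhood of the target \cite[Theorems~3 and~6]{LePhan}. Later work covers Euler-Lagrange agents \cite{CheahEL}, and unicycles with stationary beacons or a common constant beacon velocity \cite{CheahUni}. In the related problem of bearing-only formation tracking, Song, Liu and Feng allow a common time-varying leader velocity for second-order agents, first locally \cite{SongEL} and then globally, for planar collision-free motions \cite{SongGlobal}. Their followers measure bearing rates and their own velocities, and the position error converges to a neighborhood of zero.

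Without velocity information there are two obstacles to a global result. The sum of the bearings saturates far from the beacons, so it is not proportional to the error. It also jumps at each beacon, so its derivatives have no global bound that a differentiator could use.

The main contribution of this paper is a solution that uses the bearings and nothing else. We consider an integrator chain of any order $r$ and beacons whose formation may rotate and deform. We assume that the formation stays uniformly nondegenerate and that the $r$-th derivative of the Fermat-Weber point is bounded (Assumptions~\ref{as:geo} and~\ref{as:mot}). First, we show that if $\m s$ is the weighted mean of the bearings, then $\m s/\sqrt{1-\|\m s\|^2}$ satisfies a sector condition with respect to the tracking error on the whole space, including the beacon positions. Second, when the bounds in the assumptions are known, we construct a time-invariant law with bounded input that achieves exact tracking in finite time from every initial state (Theorem~\ref{thm:main}). Under bearing errors of small size $\theta$, and from initial states in a region that exhausts the state space as $\theta\to0$, the $j$-th derivative of the tracking error is eventually $O(\theta^{1-j/r})$. These exponents cannot be improved (Theorem~\ref{thm:noise} and Proposition~\ref{prop:lower}). Third, for error-free bearings we remove the need to know any bound (Theorem~\ref{thm:unknown}). For $r=2$, this last theorem has weaker hypotheses and a stronger conclusion than \cite[Theorem~9]{LePhan}. The price is a more elaborate controller with conservative gains.

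Several ingredients of the design come from earlier work. Enlarging and shrinking the range of a controller is the zooming idea of Brockett and Liberzon \cite{Brockett}, and a scale that shrinks linearly to zero is used in prescribed-time control \cite{SongPT}. Quadratic Lyapunov functions compatible with a dilation appear in dynamic high-gain and implicit Lyapunov designs \cite{Praly,Polyakov}. The passage from homogeneity to accuracy estimates follows Levant \cite{Levant05}, and the search through a list of controllers follows \cite{Martensson,Fu}. Output feedback with an unknown scalar sensor gain is studied in \cite{Chen}, and in finite time in \cite{Sun}. In our setting the signal is a vector that may be both stretched and rotated, discontinuously in time, and a persistent disturbance has to be rejected exactly with a bounded input.

Section~\ref{sec:prob} fixes the notation and the assumptions. Section~\ref{sec:single} proves the sector condition and applies it to a single integrator. Section~\ref{sec:chain} contains the results for double and higher-order integrators. Section~\ref{sec:example} works out explicit gains for the double integrator, and Section~\ref{sec:concl} concludes.

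\section{Notations and Problem Statement}\label{sec:prob}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a unit vector $\m e\in\R^d$, $d\ge2$, let $\m P_{\m e}=\m I_d-\m e\m e^\top$. The agent is at $\m p(t)$, and $n\ge3$ beacons follow continuous paths $\m p_i(t)$. As in \cite{LePhan}, we set
\[
\m z_i=\m p_i-\m p,\qquad d_i=\|\m z_i\|,\qquad \m g_i=\m z_i/d_i,
\]
with $\m g_i=\m 0$ when $d_i=0$. Thus $\m z_i=d_i\m g_i$ always holds. The weights $\omega_i>0$ are normalized so that $\sum_i\omega_i=1$.

Solutions of discontinuous equations are Filippov solutions. We use two standard facts \cite{Filippov,Aubin}. An equation with a measurable, locally bounded right-hand side has a solution from each initial state, and a solution can be continued as long as it stays bounded. A uniform limit of uniformly Lipschitz solutions of a differential inclusion is again a solution, if the right-hand side is upper semicontinuous with compact convex values.

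\subsection{Problem Statement}

The agent is an integrator chain of order $r\ge1$,
\begin{equation}\label{eq:plant}
\m p^{(r)}(t)=\m u(t).
\end{equation}
The single and double integrators are the cases $r=1$ and $r=2$. The Fermat-Weber point $\m p^*(t)$ minimizes $f(t,\m p)=\sum_i\omega_i\|\m p-\m p_i(t)\|$. A star marks a quantity evaluated at $\m p=\m p^*$, and $\dl=\m p-\m p^*$ is the tracking error.

\begin{assumption}\label{as:geo}
There are constants $\dlo,\dhi,\lambda>0$ such that, for all $t\ge0$,
\[
\dlo\le d_i^*(t)\le\dhi\quad(i=1,\dots,n),\qquad
\sum_{i=1}^n\omega_i\m P_{\m g_i^*(t)}\succeq\lambda\m I_d .
\]
\end{assumption}

\begin{assumption}\label{as:mot}
The path $\m p^*$ has a locally absolutely continuous derivative of order $r-1$, and $\m a=\m p^{*(r)}$ satisfies $\|\m a(t)\|\le\eta$ almost everywhere, where $\eta>0$.
\end{assumption}

Under Assumption~\ref{as:geo}, the convex function $f(t,\cdot)$ is smooth near $\m p^*$, and its Hessian there is $\sum_i\omega_i\m P_{\m g_i^*}/d_i^*\succ0$. Hence the minimizer is unique and
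\begin{equation}\label{eq:opt}
\sum_{i=1}^n\omega_i\m g_i^*=\m 0.
\end{equation}
The goal is a control law that measures only $\m g_1,\dots,\m g_n$ and makes $\dl$ vanish identically after a finite time.

In \cite{LePhan} the beacons are non-collinear, distinct from $\m p^*$, and share one velocity. Assumption~\ref{as:geo} then holds automatically, and Assumption~\ref{as:mot} says that the common velocity ($r=1$) or acceleration ($r=2$) is bounded. The next lemma covers beacons that move independently.

\begin{lemma}\label{lem:indep}
Let Assumption~\ref{as:geo} hold, and let each $\m p_i$ have a Lipschitz derivative of order $r-1$ on $[0,\infty)$. Then Assumption~\ref{as:mot} holds for some $\eta$.
\end{lemma}

\begin{proof}
The tuples $(\m z_i^*)_i$ that satisfy \eqref{eq:opt} and the inequalities of Assumption~\ref{as:geo} form a compact set. Its image $\mc S$ under $(\m z_i^*)_i\mapsto(\m z_i^*-\m z_1^*)_i$ is compact and contains the shape $\m w(t)=(\m p_i(t)-\m p_1(t))_i$ for every $t$. By the implicit function theorem applied to \eqref{eq:opt}, and by convexity, $\m p^*-\m p_1=\Psi(\m w)$ for a map $\Psi$ that is smooth near $\mc S$. Since $\m w$ and $\m w^{(r)}$ are bounded, Taylor's formula on unit intervals shows that the intermediate derivatives of $\m w$ are bounded. The chain rule now bounds $\m p^{*(r)}$.
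\end{proof}

\section{Single-Integrator Agent}\label{sec:single}

This section introduces the feedback signal used in all our control laws and applies it to the case $r=1$.

\subsection{A Normalized Bearing Signal}

From the bearings the agent computes
\begin{equation}\label{eq:y}
\m s=\sum_{i=1}^n\omega_i\m g_i,\qquad \Delta=\sqrt{1-\|\m s\|^2},\qquad \m y=\frac{\m s}{\Delta}.
\end{equation}
Away from the beacons, $\Delta$ is the weighted standard deviation of the bearings. It decays like the reciprocal of the range, so division by $\Delta$ undoes the saturation of $\m s$. The first inequality below is essentially \cite[Corollary~1]{LePhan}; we prove it in a form that includes collisions.

\begin{lemma}\label{lem:geo}
Let Assumption~\ref{as:geo} hold. For every $t\ge0$ and every $\m p\in\R^d$, with $R=\|\dl\|$,
\begin{subequations}
\begin{gather}
-\dl^\top\m s\ge\frac{\lambda R^2}{2(R+\dhi)},\label{eq:ga}\\
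\|\m s\|\le\min\{1,\,2R/\dlo\},\label{eq:gb}\\
\frac{\dlo\sqrt\lambda}{R+\dhi}\le\Delta\le\frac{2\dhi}{R+\dhi}.\label{eq:gc}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
We have $\m z_i=\m z_i^*-\dl$ and $d_i\le R+\dhi$. Using \eqref{eq:opt} in the last step,
\[
-\dl^\top\m s=\sum_i\omega_i(d_i-\m z_i^{*\top}\m g_i)\ge\sum_i\omega_i(d_i-d_i^*)
=\sum_i\omega_i(d_i-\m g_i^{*\top}\m z_i).
\]
Moreover,
\[
\|\m P_{\m g_i^*}\dl\|^2=\|\m P_{\m g_i^*}\m z_i\|^2
=d_i^2-(\m g_i^{*\top}\m z_i)^2\le2(R+\dhi)(d_i-\m g_i^{*\top}\m z_i).
\]
Summing with the weights $\omega_i$ gives \eqref{eq:ga}. The identity
\begin{equation}\label{eq:unit}
d_i^*(\m g_i-\m g_i^*)=(d_i^*-d_i)\m g_i+\m z_i-\m z_i^*
\end{equation}
gives $\|\m g_i-\m g_i^*\|\le2R/d_i^*$, and \eqref{eq:gb} follows from \eqref{eq:opt}.

The upper bound in \eqref{eq:gc} is trivial for $R\le\dhi$. For $R>\dhi$, put $\m e=-\dl/R$. Then $\|\m z_i-R\m e\|\le\dhi$, so $\m e^\top\m g_i>0$ and $R\|\m P_{\m g_i}\m e\|\le\dhi$. Hence $\m e^\top\m s\ge(1-\dhi^2/R^2)^{1/2}$, and $\Delta\le\dhi/R\le2\dhi/(R+\dhi)$.

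For the lower bound, choose instead a unit vector $\m e$ with $\m s=\|\m s\|\m e$. By Jensen's inequality,
\[
\Delta^2\ge\sum_i\omega_i\big(1-(\m e^\top\m g_i)^2\big)
\ge\sum_i\omega_i\|\m P_{\m e}\m g_i\|^2
\ge\frac{\dlo}{(R+\dhi)^2}\sum_i\frac{\omega_i}{d_i^*}\|\m P_{\m e}(\m z_i^*-\dl)\|^2 .
\]
When the squares in the last sum are expanded, the cross terms cancel by \eqref{eq:opt}. That sum is therefore at least
\[
\sum_i\omega_id_i^*\|\m P_{\m e}\m g_i^*\|^2\ge\dlo\sum_i\omega_i\,\m e^\top\m P_{\m g_i^*}\m e\ge\dlo\lambda. \qedhere
\]
\end{proof}

For constants $0<m\le M$, put $\kappa=M/m$ and define the sector
\[
\mc Y(\dl)=\{\m y\in\R^d:\ \dl^\top\m y\le-m\|\dl\|^2,\ \|\m y\|\le M\|\dl\|\}.
\]
Every $\m y\in\mc Y(\dl)$ satisfies $\|\m y\|\ge m\|\dl\|$.

\begin{corollary}\label{cor:sector}
Let Assumption~\ref{as:geo} hold, and let
\begin{equation}\label{eq:mM}
0<m\le\frac{\lambda}{4\dhi},\qquad M\ge\frac{3\dhi}{\dlo^2\sqrt\lambda}.
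\end{equation}
Then the signal $\m y$ in \eqref{eq:y} is defined, and belongs to $\mc Y(\dl)$, for all $t\ge0$ and $\m p\in\R^d$. In particular, $\m s=\m 0$ if and only if $\m p=\m p^*$.
\end{corollary}

\begin{proof}
The first sector inequality follows from \eqref{eq:ga} and the upper bound in \eqref{eq:gc}. By \eqref{eq:gb}, $(R+\dhi)\|\m s\|\le R+2R\dhi/\dlo\le3R\dhi/\dlo$. The lower bound in \eqref{eq:gc} then gives the second.
\end{proof}

From now on, $m$ and $M$ satisfy \eqref{eq:mM}.

\subsection{Fixed-Time Control Law}

For $r=1$, consider
\begin{equation}\label{eq:single}
\m u=\beta\frac{\m y}{\|\m y\|}+k\|\m y\|\m y,\qquad \beta>\kappa\eta,\quad k>0,
\end{equation}
with $\m u=\m 0$ when $\m y=\m 0$.

\begin{theorem}\label{thm:single}
Let $r=1$ and let Assumptions~\ref{as:geo} and~\ref{as:mot} hold. Under the control law \eqref{eq:single}, every solution satisfies $\m p(t)=\m p^*(t)$ for all
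\[
t\ge\frac{\pi}{2m\sqrt{k(\beta/\kappa-\eta)}} .
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:sector}, $\dl^\top\m u\le-(\beta/\kappa)\|\dl\|-km^2\|\dl\|^3$. This inequality is preserved by limits and convex combinations, so it holds along Filippov solutions. Thus $R=\|\dl\|$ satisfies $\dot R\le-(\beta/\kappa-\eta)-km^2R^2$ almost everywhere on $\{R>0\}$. So $R$ is nonincreasing, and it reaches zero no later than $\int_0^\infty(\beta/\kappa-\eta+km^2R^2)^{-1}dR$, which is the stated time.
\end{proof}

\section{Double- and Higher-Order Integrator Agent}\label{sec:chain}

The results of this section hold for every $r\ge1$.

\subsection{Moving Beacons with Known Bounds}\label{sec:known}

The controller has states $\m q_1,\dots,\m q_{r-1}\in\R^d$ and a scalar state $\rho$ with $\rho(0)\ge0$. For $\rho>0$, define
\begin{equation}\label{eq:scaled}
\hy=\frac{\m y}{m\rho^r},\qquad \hq_j=\frac{\m q_j}{\rho^{r-j}},\qquad
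\hu_1=\hy,\qquad \hu_{j+1}=\frac{\hu_j-\hq_j}{\varepsilon_j}+\gamma_j\hq_j\quad(1\le j<r),
\end{equation}
and let $\chi$ be the point of $[0,1]$ nearest to
\[
2-\frac1L\max\{\|\hy\|,\|\hq_1\|,\dots,\|\hq_{r-1}\|\}.
\]
The control law is
\begin{equation}\label{eq:law}
\m u=\chi\hu_r,\qquad
\dot{\m q}_j=\chi\,\rho^{r-j-1}\frac{\hu_j-\hq_j}{\varepsilon_j},\qquad
\dot\rho=K(1-\chi)-\mu\chi .
\end{equation}
For $\rho\le0$ we set $\chi=0$, so that $\m u=\dot{\m q}_j=\m 0$ and $\dot\rho=K$. The positive gains $\varepsilon_j,\gamma_j,\mu,K,L$ are chosen below.

When the scaled signals are small, $\chi=1$. The controller is then a cascade of lead compensators with time scale $\rho$, and $\rho$ shrinks slowly. When they are large, the input is turned off and $\rho$ grows quickly. The proof rests on a single quadratic form that decreases both under the linear cascade and under any increase of $\rho$.

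In Section~\ref{sec:known}, the letters $c$ and $C$ denote positive constants that depend only on $r$ and $\kappa$ and may change from line to line.

\subsubsection{Selection of the Gains}

For $1\le j\le r$, consider vectors $X=(\m x_1,\dots,\m x_j,\hq_1,\dots,\hq_{j-1})$ with blocks in $\R^d$. Let $F_j(X,\hy)$ be the right-hand side of the linear system
\[
\m x_l'=\m x_{l+1},\quad \hq_l'=\frac{\hu_l-\hq_l}{\varepsilon_l}\quad(l<j),\qquad \m x_j'=\hu_j,
\]
where the $\hu_l$ are given by \eqref{eq:scaled}. Let $G_j$ multiply the block $\m x_l$ by $r-l+1$ and the block $\hq_l$ by $r-l$. Let $B_j\m w$ be the vector whose block $\m x_j$ is $\m w$ and whose other blocks vanish. The scaled sector condition is
\begin{equation}\label{eq:sec}
\m x_1^\top\hy\le-\|\m x_1\|^2,\qquad\|\hy\|\le\kappa\|\m x_1\|.
\end{equation}

\begin{lemma}\label{lem:lin}
There are gains $\varepsilon_l,\gamma_l>0$ $(l<r)$ and, for each $j\le r$, an inner product $\langle\cdot,\cdot\rangle_j$ with norm $\|\cdot\|_j$ and constants $\sigma_j,b_j>0$, all depending only on $r$ and $\kappa$, such that
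\[
\langle X,G_jX\rangle_j\ge b_j\|X\|_j^2,\qquad
\langle X,F_j(X,\hy)\rangle_j\le-\sigma_j\|X\|_j^2
\]
for all $X$ and all $\hy$ satisfying \eqref{eq:sec}.
\end{lemma}

\begin{proof}
For $j=1$, take the Euclidean inner product and $\sigma_1=b_1=1$. Suppose that the claim holds for some $j<r$. Write $\varepsilon=\varepsilon_j$, $\gamma=\gamma_j$, $B=B_j$ and $k=r-j\ge1$. On the enlarged state $(X,\m x_{j+1},\hq_j)$, use the linear coordinates
\begin{equation}\label{eq:coord}
\m e=\varepsilon\hq_j,\qquad \bxi=X+B\m e,\qquad \bze=\frac{\m x_{j+1}-\hq_j}{\gamma}-\m x_j .
\end{equation}
We take the new squared norm to be $\|\bxi\|_j^2+w_1\|\bze\|^2+w_2\|\m e\|^2$, and choose $w_1,w_2,\gamma,\varepsilon$ in this order. Under \eqref{eq:sec}, each of $\|\m x_j\|$, $\|\hu_j\|$ and $\|F_j(X,\hy)\|_j$ is at most $C\|X\|_j$, and $\|B\m w\|_j\le C\|\m w\|$. In this proof, $C$ does not depend on the four new parameters.

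Since $G_jB=(k+1)B$, the map $G_{j+1}$ acts by
\begin{equation}\label{eq:Gact}
(\bxi,\bze,\m e)\mapsto(G_j\bxi-B\m e,\ k\bze-\m x_j,\ k\m e),
\end{equation}
where $\|\m x_j\|\le C(\|\bxi\|_j+\|\m e\|)$. By Young's inequality, the quadratic form of $G_{j+1}$ is at least
\[
\Big(\frac{b_j}2-Cw_1\Big)\|\bxi\|_j^2+\frac{w_1}2\|\bze\|^2+(w_2-C-Cw_1)\|\m e\|^2 .
\]
Fix $w_1>0$ small and then $w_2$ large. This form is then positive definite for all $\varepsilon$ and $\gamma$.

Along $F_{j+1}$ we have $X'=F_j(X,\hy)+B(\m x_{j+1}-\hu_j)$ and $(\m x_{j+1}-\hq_j)'=\gamma\hq_j$. Therefore
\begin{equation}\label{eq:Fact}
\bxi'=F_j(X,\hy)+\gamma B(\bze+\m x_j),\qquad
\bze'=-\gamma(\bze+\m x_j),\qquad
\m e'=\hu_j-\m e/\varepsilon .
\end{equation}
The induction hypothesis and $\bxi=X+B\m e$ give
\begin{align*}
\langle\bxi,\bxi'\rangle_j&\le-\sigma_j\|X\|_j^2+C\|\m e\|\|X\|_j
+C\gamma(\|X\|_j+\|\m e\|)(\|\bze\|+\|X\|_j),\\
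\bze^\top\bze'&\le-\gamma\|\bze\|^2+C\gamma\|\bze\|\|X\|_j,\\
\m e^\top\m e'&\le-\|\m e\|^2/\varepsilon+C\|\m e\|\|X\|_j .
\end{align*}
For $\gamma\le1$, Young's inequality bounds the sum of these expressions, with weights $1,w_1,w_2$, by
\[
-\Big(\frac{\sigma_j}2-C'\gamma\Big)\|X\|_j^2-\frac{w_1\gamma}2\|\bze\|^2
-\Big(\frac{w_2}\varepsilon-C'\Big)\|\m e\|^2,
\]
where $C'>0$ is independent of $\gamma$ and $\varepsilon$. For $\gamma=\min\{1,\sigma_j/(4C')\}$ and $\varepsilon=w_2/(2C')$, this form is negative definite, which completes the induction. All the linear maps involved have the form $A\otimes\m I_d$, so no constant depends on $d$.
\end{proof}

Take $j=r$, drop the index from $F,G,B,\sigma$ and the inner product, and write $\|\cdot\|_*=\|\cdot\|_r$ and $b=\min\{b_r,1\}$. Let $F^0X$ be the field with the controller turned off: $\m x_l'=\m x_{l+1}$ and $\hq_l'=\m 0$ for $l<r$, and $\m x_r'=\m 0$. Choose positive constants $c_0,\dots,c_3$, depending only on $r$ and $\kappa$, such that
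\begin{equation}\label{eq:cs}
\begin{gathered}
\langle X,F^0X\rangle\le c_0\|X\|_*^2,\qquad \langle X,GX\rangle\le c_1\|X\|_*^2,\qquad
\|B\m w\|_*\le c_2\|\m w\|,\\
\max\{\kappa\|\m x_1\|,\|\hq_1\|,\dots,\|\hq_{r-1}\|\}\le c_3\|X\|_* .
\end{gathered}
\end{equation}
With $\psi=2/b$ and $v_0=2c_2\eta/\sigma$, the remaining gains are
\begin{equation}\label{eq:gains}
\mu=\frac{\sigma}{2c_1},\qquad K=\mu+\psi\Big(c_0+\frac\sigma2\Big),\qquad L=c_3v_0 .
\end{equation}

\subsubsection{Finite-Time Stability}

The closed-loop state is $\Xi=(\dl,\dot\dl,\dots,\dl^{(r-1)},\m q_1,\dots,\m q_{r-1},\rho)$. We measure its size, in units of time, by
\[
N(\Xi)=\max\Big\{|\rho|,\ \max_{0\le j<r}\big(\|\dl^{(j)}\|/\eta\big)^{\frac1{r-j}},\
\max_{1\le j<r}\big(\|\m q_j\|/\eta\big)^{\frac1{r-j}}\Big\},
\]
and write $N(t)=N(\Xi(t))$ and $N_0=N(0)$.

Write \eqref{eq:law} and $\dl^{(r)}=\m u-\m a$ together as $\dot\Xi=\Phi(\Xi,\m y,\m a)$. For $\nu\ge0$, consider the inclusion
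\begin{equation}\label{eq:incl}
\dot\Xi\in\mc F_\nu(\Xi)=\bigcap_{\epsilon>0}\overline{\mathrm{co}}\,
\big\{\Phi(\Xi',\m y,\m a):\ \|\Xi'-\Xi\|\le\epsilon,\ \dist(\m y,\mc Y(\dl))\le\nu+\epsilon,\ \|\m a\|\le\eta\big\}.
\end{equation}
The parameter $\nu$ will account for measurement errors. The sector satisfies
\begin{equation}\label{eq:Ylip}
\dist(\m y,\mc Y(\dl'))\le M\|\dl'-\dl\|\qquad\text{for }\m y\in\mc Y(\dl).
\end{equation}
This is clear if $\dl$ or $\dl'$ vanishes. Otherwise, let $\m Q$ be a positive multiple of a rotation in a plane containing both vectors, with $\m Q\dl=\dl'$. Then $\m Q\m y\in\mc Y(\dl')$ and $\|\m Q-\m I_d\|\le\|\dl'-\dl\|/\|\dl\|$, which proves \eqref{eq:Ylip}. By \eqref{eq:Ylip} and Corollary~\ref{cor:sector}, every Filippov solution of \eqref{eq:plant}, \eqref{eq:y}, \eqref{eq:law} solves \eqref{eq:incl} with $\nu=0$.

\begin{lemma}\label{lem:growth}
Whatever signal $\m y$ is supplied to \eqref{eq:law}, one has $\|\m u\|\le C\eta$ and $-\mu\le\dot\rho\le K$. Every resulting solution, and every solution of \eqref{eq:incl}, with $\rho(0)\ge0$ satisfies $\rho(t)\ge0$ and
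\begin{equation}\label{eq:growth}
N(t)\le C\big(N(t_0)+t-t_0\big),\qquad t\ge t_0\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
If $\chi>0$, then $\hy$ and all $\hq_j$ have norm below $2L$, and $L\le C\eta$. Hence $\|\chi\hu_j\|\le C\eta$ for every $j$. It follows that $\|\m u\|\le C\eta$ and $\|\dot{\m q}_j\|\le C\eta|\rho|^{r-j-1}$, where $0^0=1$. These bounds and the bounds on $\dot\rho$ pass to limits and convex combinations. Since $\dot\rho=K$ for $\rho<0$, the state $\rho$ cannot become negative. Integrating the bounds on $\dot\rho$, $\dot{\m q}_j$ and $\dl^{(r)}$ gives \eqref{eq:growth}.
\end{proof}

In particular, $\Phi$ is locally bounded in $\Xi$, uniformly in $\m y$, and solutions exist on $[0,\infty)$. By its definition and \eqref{eq:Ylip}, the map $(\Xi,\nu)\mapsto\mc F_\nu(\Xi)$ has a closed graph. It is therefore upper semicontinuous with compact convex values.

For $\rho>0$, set $\m x_j=\dl^{(j-1)}/\rho^{r-j+1}$ and $X=(\m x_1,\dots,\m x_r,\hq_1,\dots,\hq_{r-1})$. Our Lyapunov function is
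\[
V=\rho\,\max\{1,\|X\|_*/v_0\}^{\psi}.
\]

\begin{lemma}\label{lem:lyap}
On $\{\rho>0\}$,
\begin{equation}\label{eq:Vb}
cN\le V\le C\rho\,(N/\rho)^{r\psi}.
\end{equation}
Along any solution of \eqref{eq:incl} with $\nu=0$, for almost every $t$ with $\rho(t)>0$,
\begin{equation}\label{eq:Vd}
\dot V\le-\mu V/\rho\le-\mu .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\|X\|_*$. Since $N\ge\rho$, every block of $X$ has norm at most $\eta(N/\rho)^r$, which gives the upper bound in \eqref{eq:Vb}. If $N=\rho$, then $V\ge N$. Otherwise some block of $X$ has norm at least $\eta N/\rho$, and $V\ge\rho v/v_0\ge cN$ because $\psi\ge1$.

For $\rho>0$ the map $\Phi$ is continuous. So $\mc F_0(\Xi)$ is the convex hull of the vectors $\Phi(\Xi,\m y,\m a)$ with $\m y\in\mc Y(\dl)$ and $\|\m a\|\le\eta$. For each of them, \eqref{eq:sec} holds and
\[
\rho\dot X=\chi\big(F(X,\hy)+\mu GX\big)+(1-\chi)\big(F^0X-KGX\big)-B\m a .
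\]
If $v\le v_0$, then \eqref{eq:cs} and \eqref{eq:gains} give $\chi=1$, so $\dot\rho=-\mu$. If $v>v_0$, then Lemma~\ref{lem:lin} and $c_2\eta/v\le\sigma/2$ give
\[
\rho\frac{\dot v}{v}\le\chi(-\sigma+\mu c_1)+(1-\chi)(c_0-Kb)+\frac\sigma2
=(1-\chi)\Big(c_0+\frac\sigma2-Kb\Big).
\]
Since $\psi b=2$, it follows that
\[
\rho\frac{d}{dt}\log(\rho v^\psi)\le-\mu\chi+(1-\chi)\Big(\psi\big(c_0+\tfrac\sigma2\big)-K\Big)=-\mu .
\]
In both cases the conclusion is linear in $\dot\Xi$, so it holds on all of $\mc F_0(\Xi)$. Along a solution, $V$ is the maximum of the locally absolutely continuous functions $\rho$ and $\rho(v/v_0)^\psi$. Its derivative agrees almost everywhere with that of the first on $\{v\le v_0\}$, and with that of the second on $\{v>v_0\}$. Together with $V\ge\rho$, this proves \eqref{eq:Vd}.
\end{proof}

The function $V$ can blow up as $\rho\to0$, so Lemma~\ref{lem:lyap} alone does not give a settling time or show that solutions remain at the origin. The proof of the main theorem supplies both.

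\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:geo} and~\ref{as:mot} hold, let $m,M$ satisfy \eqref{eq:mM}, and choose the gains by Lemma~\ref{lem:lin} and \eqref{eq:gains}. There is a constant $C_*=C_*(r,\kappa)$ such that, from any initial state with $\rho(0)\ge0$, every Filippov solution under the control law \eqref{eq:law} satisfies
\begin{itemize}
\item[(i)] $\|\m u(t)\|\le C_*\eta$ for almost all $t\ge0$;
\item[(ii)] $N(t)\le C_*N_0$ for all $t\ge0$;
\item[(iii)] $\Xi(t)=\m 0$, and in particular $\m p(t)=\m p^*(t)$, for all $t\ge C_*N_0$.
\end{itemize}
Statements (ii) and (iii) hold for all solutions of \eqref{eq:incl} with $\nu=0$ and $\rho(0)\ge0$.
\end{theorem}

\begin{proof}
Statement (i) is part of Lemma~\ref{lem:growth}. Take a solution of \eqref{eq:incl} with $\nu=0$ that is not identically zero. Let $I=(t_0,t_1)$, with $t_1\le\infty$, be a connected component of the open set $\{t>0:\Xi(t)\ne\m 0\}$.

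We first show that $\rho>0$ on $I$. Consider a state with $\rho=0$ at which $\dl$ or some $\m q_j$ is nonzero. For small $\epsilon$, every argument of $\Phi$ in \eqref{eq:incl} has $\chi=0$, so $\dot\rho=K$ at that state. Consequently, if $\rho$ vanished on a subinterval of $I$, then so would $\dl$ and all $\m q_j$, and hence $\Xi$. This is impossible. So if $\rho$ has a zero in $I$, there are $t'<t''$ in $I$ with $\rho>0$ on $[t',t'')$ and $\rho(t'')=0$. Since $\dot\rho\ge-\mu$, we have $\rho(t)\le\mu(t''-t)$ there, and \eqref{eq:Vd} gives $\dot V/V\le-1/(t''-t)$. Thus $V\to0$ as $t\uparrow t''$. By \eqref{eq:Vb}, $\Xi(t'')=\m 0$, a contradiction.

Next put $\alpha=1/(r\psi-1)>0$. The upper bound in \eqref{eq:Vb} reads $\rho V^\alpha\le CN^{1+\alpha}$. By \eqref{eq:Vd} and \eqref{eq:growth}, almost everywhere on $I$,
\begin{equation}\label{eq:key}
\frac{d}{dt}V^{-\alpha}\ge\frac{\alpha\mu}{\rho V^{\alpha}}\ge\frac{c}{(N(t_0)+t-t_0)^{1+\alpha}} .
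\end{equation}
Since $V^{-\alpha}$ is positive, it follows that
\begin{equation}\label{eq:keyint}
V(t)^{-\alpha}\ge c\int_0^{t-t_0}\frac{d\tau}{(N(t_0)+\tau)^{1+\alpha}},\qquad t\in I .
\end{equation}
The left side is finite, so $N(t_0)>0$. This forces $t_0=0$. Hence $I=(0,t_1)$ is the only component, and $N_0>0$.

If $t_1>N_0$, then \eqref{eq:keyint} shows that $V\le CN_0$ at time $t=N_0$. As $V>0$ and $\dot V\le-\mu$ on $I$, we obtain $t_1\le N_0+CN_0/\mu$. This proves (iii), and (ii) follows from \eqref{eq:growth} on $[0,t_1]$.
\end{proof}

\begin{remark}[Settling time]
Start the controller with all its states at zero. Suppose that some input with $\|\m u\|\le C_*\eta$, chosen with full knowledge of the beacons' motion, achieves $\dl\equiv\m 0$ from time $T$ on. Backward integration gives $\|\dl^{(j)}(0)\|\le(C_*+1)\eta T^{r-j}$, so $T\ge N_0/(C_*+1)$. The settling time in (iii) therefore exceeds the minimum time for the same input bound by at most the factor $C_*(C_*+1)$, whatever the initial state.
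\end{remark}

\begin{remark}[Collisions]
Theorem~\ref{thm:main} remains valid if the agent passes through beacon positions, and the law does not prevent this in general. No collision occurs after time $C_*N_0$. By (ii), none occurs at any time if $\eta(C_*N_0)^r<\dlo$.
\end{remark}

\subsection{Robustness against Bearing Error and Sampling}

Exact tracking in Theorem~\ref{thm:main} is a sliding motion, so we next examine an imperfect implementation. Following the error model of \cite{LePhan}, let the measured bearings be $\tilde{\m g}_i=\m R_i(t)\m g_i$, where the $\m R_i(t)$ are measurable rotation matrices with $\|\m R_i(t)-\m I_d\|\le\theta$. Let $\tilde{\m s},\tilde\Delta,\tilde{\m y}$ be computed from them by \eqref{eq:y}, with $\tilde{\m y}=\m 0$ if $\tilde\Delta=0$. The signal $\tilde{\m y}$ is sampled at the times $0,h,2h,\dots$, held between samples, and used in place of $\m y$. The value $h=0$ stands for continuous measurement.

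\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:geo}, if $4\theta^2(1+M^2\|\dl\|^2)\le1$, then $\|\tilde{\m y}-\m y\|\le4\theta(1+M^2\|\dl\|^2)$.
\end{lemma}

\begin{proof}
We have $\Delta^{-2}=1+\|\m y\|^2\le1+M^2\|\dl\|^2$, so $\theta\le\Delta/2$. Also
\[
\Delta^2=\sum_i\omega_i\|\m g_i-\m s\|^2+\sum_i\omega_i(1-\|\m g_i\|^2),
\]
and the same formula holds for $\tilde\Delta^2$, with the same second sum. Subtracting the weighted mean is an orthogonal projection for the weighted inner product. The triangle inequality therefore gives $|\tilde\Delta-\Delta|\le(\sum_i\omega_i\|\tilde{\m g}_i-\m g_i\|^2)^{1/2}\le\theta$. Since $\|\tilde{\m s}-\m s\|\le\theta$ and $\tilde\Delta\ge\Delta/2$,
\[
\|\tilde{\m y}-\m y\|\le\frac{\theta}{\tilde\Delta}+\frac{\theta}{\Delta\tilde\Delta}\le\frac{4\theta}{\Delta^2}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem~\ref{thm:main}, there are constants $\bar c,\bar C>0$, depending only on $r,m,M,\eta$, with the following property. Let $\ell_*=\max\{\theta^{1/r},h\}$, and suppose that
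\[
\theta\le\bar c,\qquad\theta\max\{N_0,\ell_*\}^r\le\bar c .
\]
Then every solution with the perturbed measurements satisfies
\[
\|\dl^{(j)}(t)\|\le\bar C\,\ell_*^{\,r-j},\qquad 0\le j<r,\quad t\ge\bar CN_0 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $\ell_*>0$. Let $T=\max\{C_*,1\}$. We claim that there is $\nu_0>0$ such that, for every $\ell>0$, each solution of \eqref{eq:incl} on $[0,T\ell]$ with $\nu=\nu_0\ell^r$ and $\rho(0)\ge0$ satisfies
\begin{equation}\label{eq:contr}
N(0)\le\ell\quad\Longrightarrow\quad N(T\ell)\le\ell/2 .
\end{equation}
Let $D_\ell$ multiply $\dl^{(j)}$ and $\m q_j$ by $\ell^{r-j}$, and $\rho$ by $\ell$. Then $N(D_\ell\Xi)=\ell N(\Xi)$ and $\Phi(D_\ell\Xi,\ell^r\m y,\m a)=\ell^{-1}D_\ell\Phi(\Xi,\m y,\m a)$. So $\Xi(t)$ solves \eqref{eq:incl} with parameter $\nu$ exactly when $D_\ell\Xi(t/\ell)$ solves it with parameter $\ell^r\nu$, and it suffices to treat $\ell=1$. If no $\nu_0$ worked, there would be solutions with parameters $\nu_k\to0$, $N(0)\le1$ and $N(T)>1/2$. By Lemma~\ref{lem:growth} they are uniformly bounded and uniformly Lipschitz on $[0,T]$. Regarding $\nu$ as a constant state, we see that a subsequence converges uniformly to a solution with $\nu=0$, $N(0)\le1$ and $N(T)\ge1/2$. This contradicts Theorem~\ref{thm:main}, and proves the claim. (The ambient space $\R^d$ is fixed throughout; this compactness argument asserts no uniformity in $d$.)

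Let $A\ge1$ be a constant to be chosen, and set
\[
\ell_k=\max\{2^{-k}N_0,\,A\ell_*\},\qquad t_{-1}=t_0=0,\qquad t_{k+1}=t_k+T\ell_k .
\]
Below, $C$ depends only on $r,m,M,\eta$, and not on $A$ or $\bar c$. We prove $N(t_k)\le\ell_k$ by induction. This is true for $k=0$. If it holds up to $k$, then \eqref{eq:growth} and $\ell_{k-1}\le2\ell_k$ give $N\le C\ell_k$ on $J=[t_{k-1},t_{k+1}]$. Thus $\|\dl\|\le C\ell_k^r$ and $\|\dot\dl\|\le C\ell_k^{r-1}$ on $J$; for $r=1$, the second bound comes from the input bound. Since $h\le\ell_*$, every sample used during $[t_k,t_{k+1}]$ was taken in $J$.

The hypotheses give $\theta\ell_k^r\le A^r\bar c$, so on $J$
\begin{equation}\label{eq:small1}
4\theta^2(1+M^2\|\dl\|^2)\le4\bar c^2(1+CA^{2r}).
\end{equation}
If the right side is less than $1$, then Lemma~\ref{lem:noise} and \eqref{eq:Ylip} bound the distance from the signal in use to $\mc Y(\dl(t))$, for $t\in[t_k,t_{k+1}]$, by
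\begin{equation}\label{eq:small2}
C\big(\theta+\theta\ell_k^{2r}+h\ell_k^{r-1}\big)\le C\big(A^{-r}+A^r\bar c+A^{-1}\big)\ell_k^r .
\end{equation}
Choose $A$ large and then $\bar c$ small, so that the right side of \eqref{eq:small1} is less than $1$ and that of \eqref{eq:small2} is less than $\nu_0\ell_k^r$. These choices do not depend on $k$. The solution then satisfies \eqref{eq:incl} with $\nu=\nu_0\ell_k^r$ on $[t_k,t_{k+1}]$, and \eqref{eq:contr} gives $N(t_{k+1})\le\ell_k/2\le\ell_{k+1}$.

The first $k$ with $\ell_k=A\ell_*$ has $t_k\le2TN_0$. From that time on, $N(t)\le CA\ell_*$ by \eqref{eq:growth}, which is the assertion.
\end{proof}

For $h=0$, Theorem~\ref{thm:noise} gives $\|\dl^{(j)}\|=O(\theta^{1-j/r})$. An oscillating perturbation, of the kind used in accuracy bounds for differentiators \cite{Levant98}, shows that these exponents are optimal.

\begin{proposition}\label{prop:lower}
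Let $0<\theta\le1$ and $0\le j<r$. Consider any controller whose possible responses depend only on the measured bearings and the agent's own state. Suppose that, for some stationary beacons satisfying Assumption~\ref{as:geo} and exact measurements, it has a trajectory with $\|\dl(t)\|\le\dlo/2$ for all large $t$. Then there are a beacon motion satisfying Assumptions~\ref{as:geo} and~\ref{as:mot}, and bearing errors of size at most $\theta$, for which it has a trajectory from the same initial state with
\[
\limsup_{t\to\infty}\|\dl^{(j)}(t)\|\ge\frac12\Big(\frac{\theta\dlo}{4}\Big)^{1-j/r}\Big(\frac\eta2\Big)^{j/r}.
\]
\end{proposition}

\begin{proof}
Let the given trajectory satisfy $\|\dl\|\le\dlo/2$ for $t\ge t_0$, where $t_0>0$. Put $A=\theta\dlo/4$, $\Omega=(\eta/(2A))^{1/r}$ and $\m w(t)=A\varphi(t)\sin(\Omega t)\m e$, with $\m e$ a unit vector. Here $\varphi$ is smooth, vanishes on $[0,t_0]$, and increases to $1$ over a finite interval, slowly enough that $\|\m w^{(r)}\|\le\eta$. In a second scenario, translate all beacons by $\m w(t)$.

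For $t\ge t_0$, the given trajectory stays at distance at least $\dlo/2>A$ from the stationary beacons. As in \eqref{eq:unit}, the bearings in the two scenarios are unit vectors that differ by at most $4A/\dlo=\theta$. Plane rotations with $\|\m R_i-\m I_d\|\le\theta$ therefore make the measurements of the second scenario equal to those of the first. The same agent trajectory is possible in both, and the two tracking errors differ by $\m w$. Since $\limsup\|\m w^{(j)}\|=A\Omega^j$, one of the two scenarios has the stated error.
\end{proof}

\subsection{Moving Beacons with Unknown Bounds}

Return to exact, continuous measurements, and suppose that none of $\dlo,\dhi,\lambda,\eta$ is known. For $k=1,2,\dots$, let $\mc K_k$ be the law \eqref{eq:law} designed for the values $(m,M,\eta)=(1/k,k,k)$. Put $C_k=C_*(r,k^2)$ and $U_k=\max_{l\le k}lC_l$. We take $C_*$ at least as large as the constant in the input bound of Lemma~\ref{lem:growth}. Then $\mc K_1,\dots,\mc K_k$ produce inputs of norm at most $U_k$, whether or not their design values are correct.

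Let $t_1=0$. At time $t_k$, the agent resets the controller states to zero and applies $\mc K_k$ until time $t_{k+1}$, where
\begin{equation}\label{eq:switch}
T_k=C_k\big(k+(k+U_k)t_k\big),\qquad
t_{k+1}=1+\inf\{t\ge t_k+T_k:\ \m s(t)\ne\m 0\},
\end{equation}
and $\inf\emptyset=\infty$. Thus each controller receives a deadline, and it is replaced if a nonzero $\m s$ is observed afterwards.

\begin{theorem}\label{thm:unknown}
Let Assumptions~\ref{as:geo} and~\ref{as:mot} hold with unknown constants, and let the bearings be measured exactly. Under the switching law \eqref{eq:switch}, which depends only on $r$ and the weights, every solution from every initial state has finitely many switches and a bounded input, and satisfies $\m p(t)=\m p^*(t)$ after a finite time.
\end{theorem}

\begin{proof}
Let $E(t)=\max_{0\le j<r}\|\dl^{(j)}(t)\|^{1/(r-j)}$. Choose an integer $k\ge\max\{\eta,E(0)\}$ so large that $(m,M)=(1/k,k)$ satisfies \eqref{eq:mM}. Suppose that $t_k<\infty$. On $[0,t_k]$ we have $\|\dl^{(r)}\|\le A$, where $A=k+U_k\ge1$. Taylor's formula gives
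\[
\|\dl^{(j)}(t_k)\|\le\sum_{l=0}^{r-j-1}E(0)^{r-j-l}\frac{t_k^l}{l!}+A\frac{t_k^{r-j}}{(r-j)!}
\le\big(E(0)+At_k\big)^{r-j}.
\]
After the reset, the size $N$ associated with $\mc K_k$ is thus at most $E(t_k)\le k+At_k$. Theorem~\ref{thm:main} applies to $\mc K_k$, so $\dl=\m 0$ and $\m s=\m 0$ from time $t_k+T_k$ on, for as long as $\mc K_k$ is in use. By \eqref{eq:switch}, $t_{k+1}=\infty$.

Hence there is a last stage $l\le k$, and the input is bounded by $U_k$. By \eqref{eq:switch}, $\m s(t)=\m 0$ for all $t\ge t_l+T_l$. By Corollary~\ref{cor:sector}, $\m p(t)=\m p^*(t)$ for those $t$.
\end{proof}

\begin{remark}
The input bound in Theorem~\ref{thm:unknown} depends on the initial state and the unknown constants. The test $\m s\ne\m 0$ needs exact measurements, so Theorem~\ref{thm:noise} is not claimed for the switching law.
\end{remark}

\section{Design Example}\label{sec:example}

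\subsection{Explicit Gains for the Double Integrator}

For $r=2$ there is one filter state $\m q$. For $\rho>0$, the law \eqref{eq:law} reads
\[
\dot{\m q}=\frac{\chi}{\varepsilon}\Big(\frac{\m y}{m\rho^2}-\frac{\m q}{\rho}\Big),\qquad
\m u=\dot{\m q}+\chi\gamma\frac{\m q}{\rho},\qquad
\dot\rho=K(1-\chi)-\mu\chi .
\]
We verify that Theorem~\ref{thm:main} holds with
\begin{equation}\label{eq:explicit}
\varepsilon=\frac1{5\kappa^2},\qquad\gamma=\frac14,\qquad\mu=\frac1{48},\qquad
K=20\kappa^2+\frac{13}{48},\qquad L=320\kappa^2\eta .
\end{equation}
In the coordinates \eqref{eq:coord}, we have $\bxi=\m x_1+\m e$. Take $v^2=\|X\|_*^2=\|\bxi\|^2+\|\bze\|^2+\|\m e\|^2$. By \eqref{eq:Fact}, \eqref{eq:sec} and $2\kappa\|\m e\|\|\m x_1\|\le\frac14\|\m x_1\|^2+4\kappa^2\|\m e\|^2$,
\begin{align*}
\langle X,F\rangle
&=(\m x_1+2\m e)^\top\hy-\frac{\|\m e\|^2}{\varepsilon}
+\gamma\big(\|\m x_1\|^2-\|\bze\|^2+\m e^\top\bze+\m e^\top\m x_1\big)\\
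&\le-\frac38\|\m x_1\|^2-\frac18\|\bze\|^2-\frac34\|\m e\|^2\le-\frac{v^2}8 .
\end{align*}
By \eqref{eq:Gact},
\[
\langle X,GX\rangle=\frac{v^2}2+\|\bxi\|^2+\frac12\|\m e+\bze-\bxi\|^2\in\Big[\frac{v^2}2,\,3v^2\Big].
\]
Finally,
\[
\langle X,F^0X\rangle=(\bxi-\bze)^\top\m x_2
=\Big(\frac1\varepsilon-\gamma\Big)(\bxi-\bze)^\top\m e+\gamma(\|\bxi\|^2-\|\bze\|^2)\le\frac{v^2}{\varepsilon}.
\]
We may therefore take $\sigma=1/8$, $b=1/2$, $c_0=c_3=5\kappa^2$, $c_1=3$ and $c_2=4$. Substitution in \eqref{eq:gains} gives \eqref{eq:explicit}. These are worst-case sufficient values, and we have not optimized them.

\subsection{A Rotating and Deforming Formation}

Let $\m c(t)\in\R^2$ have acceleration at most $\eta$. Take two perpendicular lines through $\m c(t)$ that turn in an arbitrary continuous way. Place one beacon on each of the four half-lines, at a distance that varies continuously and independently in $[1,2]$. For equal weights, $\m p^*=\m c$ and $\sum_i\omega_i\m P_{\m g_i^*}=\m I_2/2$. Both assumptions hold for $r=2$, and \eqref{eq:mM} holds with $m=1/16$ and $M=6\sqrt2$. With the gains \eqref{eq:explicit}, a double integrator tracks $\m c(t)$ exactly after a finite time. In this example the beacons' velocities and the bearing rates need not exist.

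\section{Conclusion}\label{sec:concl}

For a uniformly nondegenerate formation whose Fermat-Weber point has a bounded $r$-th derivative, error-free bearings suffice for an integrator chain of order $r$ to track that point exactly after a finite time. No velocity measurement, common beacon velocity or collision-free hypothesis is needed. With known bounds, the law is time-invariant, its input is bounded uniformly in the initial state, and its accuracy under small bearing errors has the optimal order. Three questions are left open: the smallest input bound that permits tracking, guaranteed collision avoidance during the transient, and robustness to bearing errors when the bounds are unknown.

\end{document}
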